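# Sharp High-SNR Loss Factors for Decentralized Estimation in an Inhomogeneous Sensing Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a bounded parameter from quantized sensor observations. The noises are bounded, zero mean and uncorrelated, with unequal variances and unknown distributions. Luo and Xiao showed that the Mean Square Error (MSE) can be kept within 25/8 times that of the Best Linear Unbiased Estimator (BLUE) when sensor $k$ sends $M_k+1$ bits, where $M_k$ is about half the logarithm of its Signal to Noise Ratio (SNR). We find the optimal factor in two regimes in which $M=\min_kM_k\to\infty$.

For a fixed number $K\ge2$ of sensors with bounded variance ratios, the same lengths give the factor $1+O(\log M/M)$. If shared randomness and known variances are allowed, the optimum is

$$1+\Big(\frac12+o(1)\Big)\frac{\log M}{M}\sum_{k=1}^K\frac{\rho_k}{1-\rho_k},$$

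where $\rho_k$ are the BLUE weights. In this model we also find the limiting factor when sensor $k$ sends only $\beta_kM$ bits and $\sum_k(1-\beta_k)<1$.

When no sensor carries appreciable weight, an anonymous scheme with private coins and lengths $b_k$ attains efficiency $\sum_k\rho_k\min\{1,b_k/M_k\}-o(1)$. This is optimal if the $M_k$ are asymptotically equal and $\log\log K=o(M)$. All our estimators are unbiased.

## 1 Introduction

Consider a network in which each sensor observes a parameter in noise and sends one message to a fusion center, with no feedback. The sensors differ in quality, and only their noise variances are available. With unlimited bandwidth the fusion center would use the BLUE. The task of a decentralized estimation scheme (DES) is to approach the BLUE with short messages.

Luo and Xiao [10, Theorem 4.3] gave an unbiased DES whose MSE is at most 25/8 times that of the BLUE. Sensor $k$ sends $M_k+1$ bits, where $M_k=\lceil\log(W/\sigma_k)\rceil$, $W$ bounds the observations and $\sigma_k^2$ is the noise variance. The noises need only be uncorrelated.

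Later work has mostly added resources or assumptions. Xiao, Cui, Luo and Goldsmith [14] used randomized uniform quantizers with adjustable lengths. Such a quantizer approaches the BLUE only when its length exceeds $M_k$ by a growing amount. For independent samples from a known location family, few bits per sensor suffice for the optimal order of error [2, 6]. Cai and Wei [1] showed that adapting to an unknown Gaussian variance without interaction has a logarithmic cost in bits. For i.i.d. samples with a bounded moment, Lau and Scarlett [7] found the optimal order of error with one bit per sample. Miao [11], Hu and Zhong [5], and Lau and Scarlett [8] attained it without interaction. These last results use independence and leave constants undetermined. To our knowledge, the optimal factor in the model of [10] has not been found before, even asymptotically.

We obtain it at high SNR in two regimes. Write $M=\min_kM_k$ and $\gamma_k=\rho_k/(1-\rho_k)$, where $\rho_k$ are the BLUE weights.

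- **Fixed networks** ($K\ge2$, bounded variance ratios). At the lengths of [10], 25/8 can be replaced by $1+O(\log M/M)$, using indexed sensors and private coins. With shared randomness and known variances, the optimum is $1+(\frac12+o(1))\frac{\log M}{M}\sum_k\gamma_k$. In the latter model, lengths $\beta_kM$ with $\beta_k\le1$ and $\sum_k(1-\beta_k)<1$ give the limiting optimum $1+\sum_k\gamma_k(1-\beta_k)$.
- **Large networks** ($\max_k\rho_k\to0$). An anonymous scheme with private coins, in which each sensor knows only its own variance, attains efficiency $\sum_k\rho_k\min\{1,b_k/M_k\}-o(1)$ with lengths $b_k$. This is optimal if $\max_kM_k/M\to1$ and $\log\log K=o(M)$.

In our schemes each sensor omits a randomly placed run of consecutive binary digits. The omission matters only when it falls at the scale on which the sensors disagree. For fixed networks, the Fisher information bound does not give the right constant. We use instead the fact that the errors made in reconstructing different sensors' observations are nonpositively correlated.

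Several tools are borrowed. The telescoping decomposition into residues in Section 3 is Miao's [11], who samples one scale per sensor. Decoding against a pilot estimate appears in [8, 9, 11]. Our pilot uses a random tree code, in the spirit of [13], with Newman's reduction of randomness [12]. The use of many noise scales in a lower bound has a precedent in [1], and we make it exact with the I-MMSE formula [4].

Section 2 formulates the problem and Section 3 analyzes the omission of digits. Sections 4 and 5 give the schemes for fixed and large networks. Section 6 proves the lower bounds and combines them with the schemes. Section 7 concludes.

## 2 Problem Formulation

The sensors observe

$$x_k=\theta+n_k,\qquad k=1,\dots,K,\qquad |\theta|\le V.$$

A joint noise law is *admissible* if

$$|n_k|\le U,\qquad \mathrm En_k=0,\qquad \mathrm En_k^2\le\sigma_k^2,\qquad \mathrm En_jn_k=0\quad(j\ne k).$$

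Here $U,V$ are fixed and $0<\sigma_k\le U$. Logarithms are to base 2. Put

$$W=U+V,\qquad M_k=\lceil\log(W/\sigma_k)\rceil,\qquad M=\min_kM_k.$$

In a DES, sensor $k$ computes a string $m_k$ of at most $b_k$ bits from $x_k$ and private coins. The fusion center computes $\bar\theta$ from these strings. A DES with *shared randomness* may also use a random variable $\omega$, independent of the noises and known to all parties.

Let $D$ be the supremum of $\mathrm E(\bar\theta-\theta)^2$ over $\theta$ and all admissible laws. The BLUE has MSE and weights

$$D_0=\Big(\sum_k\sigma_k^{-2}\Big)^{-1},\qquad \rho_k=D_0/\sigma_k^2 .$$

We call $D/D_0$ the *loss factor* and $D_0/D$ the *efficiency*. Removing sensor $k$ raises the MSE of the BLUE to $D_0(1+\gamma_k)$, where $\gamma_k=\rho_k/(1-\rho_k)$. Let $D^*$ be the infimum of $D$ over all DESs with the given lengths, allowing shared randomness, bias and knowledge of all variances.

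A *fixed network* means that $K\ge2$ and a bound $\kappa\ge\sigma_{\max}/\sigma_{\min}$ are fixed while $M\to\infty$. Implied constants may then depend on $K$, $\kappa$ and $U/V$. In a fixed network $M_k=M+O(1)$.

**Remark 2.1.** A smaller improvement holds for every network at every SNR. Round $x_k$ without bias to $2^{M_k+1}$ equally spaced points of $[-W,W]$, as in [14], and keep the weights $q_k\propto4^{M_k}$ of [10]. The rounding variance is at most $\frac49W^24^{-M_k}$. With $r_k=4^{M_k}\sigma_k^2/W^2\in[1,4]$, the loss factor is at most

$$\Big(\sum_kq_k(r_k+\tfrac49)\Big)\Big(\sum_kq_k/r_k\Big)\le\frac{(5+4/9)^2}{16}<1.86,$$

because $r+4/r\le5$ on $[1,4]$ and $XY\le(X+4Y)^2/16$.

## 3 Probabilistic Quantization with Omitted Digits

In Sections 3–5 we change units so that $\theta$ and the observations lie in $[0,1/2]$. Then $2^{-M_k-2}\le\sigma_k<2^{-M_k-1}$. To *round $x$ at precision $L$* is to choose one of the integers $Y$ adjacent to $2^Lx$ at random, with mean $2^Lx$. The variance of $Y$ is at most 1/4. We write $Y[i]$ for the coefficient of $2^i$ in $Y$.

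Fix an integer *center* $c\in[0,2^L)$. For $0<i<L$, define the *phase* $\phi_i$ to be 0 if $c\bmod2^i\in[\frac142^i,\frac342^i)$, and 1 otherwise. It depends only on $c[i-1]$ and $c[i-2]$. Put $\phi_0=\phi_L=0$.

For an integer $Y\in[0,2^L)$, let $r_i(Y)$ be its representative modulo $2^i$ in $[\phi_i2^{i-1},\phi_i2^{i-1}+2^i)$. Define

$$G_i(Y)=r_{i+1}(Y)-r_i(Y),\qquad g_i(Y)=G_i(Y)-G_i(c),\qquad 0\le i<L .$$

Then $\sum_iG_i(Y)=Y$ and $\sum_ig_i(Y)=Y-c$.

**Lemma 3.1** (cf. [11]).

*(a) The sum $\sum_{p\le i<q}G_i(Y)$ is determined by $\phi_p$, $\phi_q$ and the digits $Y[p-1],\dots,Y[q-1]$.*

*(b) We have $|g_i(Y)|\le3\cdot2^i$, and $g_i(Y)=0$ if $2^i>4|Y-c|$. Hence $\sum_i|g_i(Y)|\le24|Y-c|$.*

**Proof.** We have $r_i(Y)=(Y\bmod2^i)+2^i\phi_i(1-Y[i-1])$. The digits below position $p-1$ cancel in $r_q(Y)-r_p(Y)$, which proves (a).

The first bound in (b) follows from $|r_i(Y)-r_i(c)|<2^i$. For $0<i<L$, the point $r_i(c)$ is at least $2^{i-2}$ from both ends of its interval. So $r_i(Y)-r_i(c)=Y-c$ whenever $|Y-c|<2^{i-2}$. This also holds for $i=0$ and $i=L$. Applying it to $i$ and $i+1$ gives $g_i(Y)=0$. □

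The next lemma lets the weights of the sensors vary with the digit position. After a random rotation, this acts almost like choosing one weight vector at random.

**Lemma 3.2.** *Fix integers $Y_1,\dots,Y_K\in[0,2^L)$, and put $d_k=Y_k-c$ and $\delta=\max_k|d_k|$. Let $v_i\in\mathbb R^K$, $i\in\mathbb Z_L$, satisfy $\|v_i\|_1\le2$, with $v_i\ne v_{i+1}$ for at most $\nu$ indices. Let $J$ be uniform on $\mathbb Z_L$, and put*

$$\xi=\sum_{i=0}^{L-1}\sum_kv_{i+J,k}\,g_i(Y_k).$$

*Then, with $a_0=3456$,*

$$\mathrm E\xi=\frac1L\sum_i\langle v_i,d\rangle,\qquad \mathrm E\xi^2\le\frac1L\sum_i\langle v_i,d\rangle^2+\frac{a_0\nu\delta^2}{L}.$$

**Proof.** The mean follows from $\sum_ig_i(Y_k)=d_k$. Assume $\delta>0$, and let $p<L$ be the largest index with $2^p\le4\delta$. All terms with $i>p$ vanish.

Let $h\ge1$ be least with $v_{p+J-h}\ne v_{p+J}$, or $h=\infty$ if there is none. Then $\mathrm P(h=j)\le\nu/L$ for each finite $j$, and

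$$|\xi-\langle v_{p+J},d\rangle|\le\sum_{i\le p-h}12\cdot2^i\le96\,\delta\,2^{-h}.$$

Since $|\langle v_{p+J},d\rangle|\le2\delta$, we get

$$\xi^2\le\langle v_{p+J},d\rangle^2+(384\cdot2^{-h}+96^2\cdot4^{-h})\delta^2.$$

Taking expectations finishes the proof. □

## 4 A DES for the Fixed Network Case

In this section sensor $k$ rounds $x_k$ to $Y_k$ at precision $L=M+\lceil\frac12\log M\rceil$, and the center is $c=Y_1$. The errors $y_k=2^{-L}Y_k-\theta$ have mean zero and are uncorrelated, and

$$\mathrm Ey_k^2\le\sigma_k^2+O(D_0/M).\tag{4.1}$$

### 4.1 A DES with Shared Randomness

Put $\ell_k=\max\{0,L+K+2-b_k\}$, and suppose that $\sum_k\ell_k\le L$. Let $\rho^{(k)}$ be the BLUE weight vector with sensor $k$ removed, so that its $k$-th entry is zero. Form a cyclic sequence $(u_i)_{i\in\mathbb Z_L}$ from $\ell_1$ copies of $\rho^{(1)}$, then $\ell_2$ copies of $\rho^{(2)}$, and so on. Fill the remaining places with $\rho$.

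- A shared variable $J$, uniform on $\mathbb Z_L$, assigns the weights $u_{i+J}$ to digit position $i$.
- Sensor $k$ sends $Y_k[i]$ whenever it has nonzero weight at position $i$ or $i+1$. Sensor 1 also sends the phases at the positions where the weights change.
- The fusion center outputs
$$\bar\theta=2^{-L}\sum_{i=0}^{L-1}\sum_ku_{i+J,k}\,G_i(Y_k).$$

Sensor $k$ sends at most $L-\ell_k+1$ digits, and there are at most $K+1$ phases. So the lengths are at most $b_k$. Lemma 3.1(a), applied to each run of constant weights, shows that $\bar\theta$ can be computed from the messages.

**Theorem 4.1.** *In a fixed network with $\sum_k\ell_k\le L$, this DES is unbiased and*

$$\frac D{D_0}\le1+\sum_k\gamma_k\frac{\ell_k}L+O\Big(\frac1M\Big).$$

**Proof.** Apply Lemma 3.2 with $v_i=u_i-\rho$ and $\nu=K+1$. The entries of $v_i$ sum to zero, so

$$\bar\theta-\theta=\langle\rho,y\rangle+2^{-L}\xi,\qquad 2^{-L}\langle v_i,d\rangle=\langle v_i,y\rangle.$$

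It follows that $\mathrm E(\bar\theta-\theta\mid y)=L^{-1}\sum_i\langle u_i,y\rangle$, which has mean zero. Also

$$\mathrm E\big((\bar\theta-\theta)^2\mid y\big)\le\frac1L\sum_i\langle u_i,y\rangle^2+\frac{a_0(K+1)}L\max_k(y_k-y_1)^2 .$$

By (4.1), the last term has mean $O(D_0/M)$. Up to the same error, $\mathrm E\langle\rho,y\rangle^2\le D_0$ and $\mathrm E\langle\rho^{(k)},y\rangle^2\le D_0(1+\gamma_k)$. □

### 4.2 A DES with Private Coins

Shared randomness can be removed at the cost of a constant in the excess loss. Divide the digit positions into consecutive blocks of length $\ell=\lceil a\log M\rceil$, where $a$ is a constant. Color the complete blocks cyclically with $1,\dots,K$. For a block $P$, write $G_P=\sum_{i\in P}G_i$.

- Sensor $k$ chooses one block of color $k$ uniformly. It sends the index of this block, a value $\hat\sigma_k\in[\sigma_k,(1+1/M)\sigma_k]$, and all digits of $Y_k$ except the lowest $\ell-2$ digits of the chosen block.
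- Let $\chi_P$ indicate that $P$ was chosen, let $\pi_k$ be the probability of each choice of sensor $k$, and let $k'$ be the next color after $k$. The fusion center computes
$$z_k=Y_k+\sum_{P\text{ of color }k}\frac{\chi_P-\pi_k}{1-\pi_k}\big(G_P(Y_{k'})-G_P(Y_k)\big).$$
- It outputs the average of the values $2^{-L}z_k$ with weights proportional to $\hat\sigma_k^{-2}$.

**Theorem 4.2.** *In a fixed network, for a suitable $a$ and all large $M$, this DES uses at most $M$ bits per sensor, is unbiased, and has loss factor $1+O(\log M/M)$. Its design depends on the variances only through $M$ and $\kappa$.*

**Proof.** The index and $\hat\sigma_k$ take $O(\log M)$ bits. The length is therefore $L-\ell+O(\log M)$, which is at most $M$ for large $a$.

The top two digits of every block are always sent. So the phases at all block boundaries are known, and $G_P(Y_k)$ is known unless sensor $k$ chose $P$. After expanding $Y_k=\sum_PG_P(Y_k)$, that one term has coefficient zero in $z_k$. Thus $z_k$ is computable.

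Given $(Y_1,\dots,Y_K)$, the $z_k$ are independent with means $Y_k$. By Minkowski's inequality and Lemma 3.1(b), their variances are at most

$$\frac{\pi_k}{1-\pi_k}\Big(48\max_j|Y_j-Y_1|\Big)^2.$$

Since $\pi_k=O(\log M/M)$, the errors $2^{-L}z_k-\theta$ are centered and uncorrelated, with variances at most $\hat\sigma_k^2+O(D_0\log M/M)$. Finally, $(\sum_k\hat\sigma_k^{-2})^{-1}\le(1+1/M)^2D_0$. □

## 5 A Universal DES for the Large Network Case

We now remove sensor indices and all knowledge of other sensors' variances, and we allow arbitrary lengths. Implied constants in this section are absolute.

### 5.1 Two Message Functions

The first message function is useful once the receiver has a pilot estimate.

**Lemma 5.1.** *For $1\le w\le L$ there is a randomized message of $w+1+\lceil\log L\rceil$ bits encoding $x\in[0,1/2]$, from which a receiver holding any $c\in\mathbb R$ can compute $z(c)$ with*

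$$\mathrm Ez(c)=x,\qquad \operatorname{Var}z(c)\le(\lambda-1)(x-c)^2+\lambda4^{-L},\qquad \lambda=\frac Lw\Big(1+\frac{2a_0}w\Big).$$

**Proof.** The sender rounds $x$ to $Y$ and draws $J$ uniformly from $\mathbb Z_L$. Its *window* is the set of positions $i$ with $(i+J)\bmod L<w$. It sends $J$, the digits in the window, and the digit preceding the window.

The receiver projects $c$ onto $[0,1/2]$, rounds the result to a center $c'$, and forms

$$\hat Y=c'+\frac Lw\sum_{i\in\text{window}}g_i(Y).$$

Lemma 3.2 with $K=1$ and $\nu=2$ gives, conditionally on $Y$ and $c'$, that $\mathrm E\hat Y=Y$ and $\operatorname{Var}\hat Y\le(\lambda-1)(Y-c')^2$. Moreover $\mathrm E(Y-c')^2\le4^L(x-c)^2+\frac12$ and $\operatorname{Var}Y\le\frac14$. Take $z(c)$ to be $2^{-L}\hat Y$ averaged over the rounding of $c$. □

The second message function supplies the pilot. Its analysis is in the appendix.

**Lemma 5.2.** *For integers $1\le B\le M$ there is a randomized message of $O(M/B+\log M)$ bits, the $(M,B)$-locator, with the following property. Let $12B_*$ sensors independently encode fixed inputs $x_k\in[0,1/2]$, using parameters $M_k$ and $B_k\le B_*$. A receiver that knows the parameters can compute $c$ such that, for every $\theta\in[0,1/2]$,*

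$$\mathrm E(c-\theta)^2\le102\Big(4\max_k(x_k-\theta)^2+4^{-\min_kM_k}\Big).$$

### 5.2 A Universal DES

Fix a design parameter $B\in\{1,2,\dots,\infty\}$. For an absolute constant $a$ chosen below, put

$$B_k=\min\{B,M_k\},\qquad h_k=\frac{M_k}{B_k}+\log M_k,\qquad \alpha_k=\max\Big\{0,\frac{\min\{b_k,M_k\}-ah_k}{M_k}\Big\}.$$

Sensors with $\alpha_k=0$ stay silent. Every other sensor sends three items, using independent coins:

- a self-delimiting header with $M_k$, $w_k$ and a value $\hat\sigma_k\in[\sigma_k,(1+1/M_k)\sigma_k]$;
- its $(M_k,B_k)$-locator;
- the message of Lemma 5.1, with $L_k=M_k+\lceil\log M_k\rceil$ and window length $w_k$.

Everything except the $w_k$ window digits takes at most $a_1h_k$ bits, for an absolute $a_1$. We set $w_k=\lfloor\min\{b_k,M_k\}-a_1h_k\rfloor$, so the total is at most $b_k$. Let $z_k(\cdot)$ and $\lambda_k$ be as in Lemma 5.1.

The fusion center sorts the messages by increasing $\hat\sigma_k$, breaking ties independently of the observations and coins. Let $B_*$ be the largest $B_k$ received, and put $N=12B_*^3$.

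- It computes $c_0$ from the locators of the first $12B_*$ sensors.
- It computes $c_1$ as the average of $z_k(c_0)$ over the set $\mathcal P$ of the first $N$ sensors.
- It outputs the average of $z_k(c_1)$ over the remaining sensors, with weights proportional to $1/\tau_k$. Here $\tau_k=\lambda_k\hat\sigma_k^2(1+a_4/B_k)$, and $a_4$ is an absolute constant.

**Theorem 5.3.** *The constants can be chosen so that the following holds for all variances and lengths. If the right side below is positive, the DES is unbiased and*

$$\frac{D_0}D\ge\sum_k\rho_k\alpha_k-12B_*^3\max_k\rho_k .$$

*In particular, $B=\lceil(\max_k\rho_k)^{-1/4}\rceil$ gives*

$$\frac{D_0}D\ge\sum_k\rho_k\min\Big\{1,\frac{b_k}{M_k}\Big\}-O\Big(\max_k\rho_k^{1/4}+\frac{\log2M}M\Big).\tag{5.1}$$

**Proof.** Positivity implies that more than $N$ sensors transmit. Put $a_2=a_1+2a_0+2$ and assume $a\ge a_2+1$. We have $h_k\ge1$ and $L_k-M_k\le h_k$. Also $u/L_k\ge(u-h_k)/M_k$ for $0\le u\le M_k$. Hence each transmitting sensor satisfies

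$$\frac1{\lambda_k}\ge\frac{w_k-2a_0}{L_k}\ge\frac{\min\{b_k,M_k\}-a_2h_k}{M_k}\ge\alpha_k+\frac{a-a_2}{B_k}.\tag{5.2}$$

In particular $\lambda_k\le B_k$. Note also that $4^{-L_k}\le16\sigma_k^2/M_k^2$.

Let $\bar\sigma=\max_{k\in\mathcal P}\hat\sigma_k$. Apply Lemma 5.2 conditionally on the observations and bound the maximum by a sum. This gives $\mathrm E(c_0-\theta)^2=O(B_*\bar\sigma^2)$.

Given the observations and $c_0$, the $z_k(c_0)$ are independent with means $x_k$. The noises are uncorrelated, so

$$\mathrm E(c_1-\theta)^2\le\frac1{N^2}\sum_{k\in\mathcal P}\Big(\sigma_k^2+\lambda_k\mathrm E(x_k-c_0)^2+\lambda_k4^{-L_k}\Big)\le\frac{a_3\bar\sigma^2}{B_*},$$

where $a_3$ does not depend on $a$.

Now let $k\notin\mathcal P$ be a transmitting sensor. The conditional mean of $c_1-\theta$ given the observations is $N^{-1}\sum_{j\in\mathcal P}n_j$. Thus $c_1-\theta$ is uncorrelated with $n_k$, and

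$$\mathrm E(x_k-c_1)^2\le\sigma_k^2+a_3\hat\sigma_k^2/B_k .$$

Given the observations and $c_1$, the remaining $z_k(c_1)$ are independent with means $x_k$. Their errors about $\theta$ are therefore centered and uncorrelated. By Lemma 5.1 their variances are at most $\tau_k$, if we take $a_4=a_3+16$. So $\bar\theta$ is unbiased and $1/D\ge\sum_{k\notin\mathcal P}1/\tau_k$.

Choose $a=a_2+a_4+2$. By (5.2),

$$\frac{\sigma_k^2}{\tau_k}\ge\frac1{\lambda_k}-\frac{a_4+2}{B_k}\ge\alpha_k .$$

The sensors in $\mathcal P$ contribute at most $N\max_k\rho_k$ to $\sum_k\rho_k\alpha_k$, which proves the first bound. Substituting the stated $B$ gives (5.1). □

**Remark 5.4.** Theorem 5.3 extends to unbounded noise, the setting of [10, Theorem 5.2]. Replace $W$ by $V$, silence sensors with $\sigma_k\ge V$, and bound the *average* length by $b_k$. In normalized units write $x_k=i_k/2+x_k'$, with $i_k$ an integer and $x_k'\in[0,1/2)$. Sending $i_k$ in unary costs $O(1)$ bits on average. Apply Lemma 5.1 to $x_k'$ and decode $i_k/2+z_k(c-i_k/2)$. Apply the locator to the projection of $x_k$ onto $[0,1/2]$, which is no farther from $\theta$ than $x_k$ is. The proof is otherwise unchanged.

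## 6 Lower Bounds for an Arbitrary DES

We return to the original units. Extend each message function to $\mathbb R$ by first projecting its argument onto $[-V,V]$.

### 6.1 Information Across Noise Scales

Let $Z$ be standard normal, and fix $T>0$. For a message function $m$ of at most $b$ bits and $0<t<T$, define

$$j(\mu,t)=\mathrm E\Big[\mathrm E\big(Z\mid\omega,m(\mu+\sqrt tZ)\big)^2\Big]\in[0,1],\qquad e(t)=\mathrm E_{\mu\sim N(0,T-t)}\,j(\mu,t).$$

**Lemma 6.1.** *For $0<t<T$,*

$$\frac1{2\ln2}\int_t^Te(u)\frac{du}u+\frac12\log\frac1{1-e(t)}\le b+1 .$$

**Proof.** Let $X\sim N(0,T)$ and $\tilde m=(\omega,m(X))$. There are fewer than $2^{b+1}$ strings, so $I(X;\tilde m)\le(b+1)\ln2$ in nats.

Let $Y_\zeta=\sqrt\zeta X+Z'$, with $Z'$ independent standard normal and $\zeta=1/t-1/T$. Then $X=\mu+\sqrt tZ$, where $\mu=\mathrm E(X\mid Y_\zeta)\sim N(0,T-t)$ is independent of $Z$. The minimum MSE for $X$ is $t$ given $Y_\zeta$, and $t(1-e(t))$ given $(Y_\zeta,\tilde m)$.

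The I-MMSE formula [4] states that, for any input of finite variance, $I(X;Y_\zeta)$ is half the integral of the minimum MSE over $[0,\zeta]$. Apply it with and without conditioning on $\tilde m$:

$$I(\tilde m;Y_\zeta)=I(X;Y_\zeta)-I(X;Y_\zeta\mid\tilde m)=\frac12\int_t^Te(u)\frac{du}u .$$

A Gaussian maximizes entropy for a given variance, so $I(\tilde m;X\mid Y_\zeta)\ge\frac12\ln\frac1{1-e(t)}$. The two quantities add up to $I(\tilde m;X)$. □

### 6.2 The Lower Bounds

**Theorem 6.2.** *For large $M$, every DES satisfies the following, even with shared randomness and known variances.*

*(a) If $\log\log(MK)\le M/4$, then, with a constant depending only on $U/V$,*

$$\frac{D_0}D\le\sum_k\rho_k\min\Big\{1,\frac{b_k}M\Big\}+O\Big(\frac{\log\log(MK)}M\Big).$$

*(b) In a fixed network with $b_k\le M+O(1)$ for all $k$,*

$$\frac D{D_0}\ge1+\max\Big\{\sum_k\gamma_k\Big(1-\frac{b_k}M\Big),\ \frac{\log M}{2M}\sum_k\gamma_k\Big\}-O\Big(\frac{\log\log M}M\Big).$$

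**Proof.** Put

$$A=\log(MK),\qquad T=\Big(\frac{\min\{U,V\}}{2A}\Big)^2,\qquad S=\frac T{4\sigma_{\max}^2},\qquad H=\frac12\log\frac S2 .$$

Then $H=M-\log A+O(1)$. Let $j_k$ and $e_k$ be the functions of Section 6.1 for sensor $k$. Below, averages over $s\in[2,S]$ use the probability measure proportional to $ds/s$. The average of $s/S$ is $O(1/M)$. We also use the fact that the total variation distance between $N(0,t')$ and $N(0,t'')$ is at most $1-t'/t''$ for $t'\le t''$.

*Step 1: reduction to a Gaussian experiment.* Fix $s\in[2,S]$. Let $\theta\sim N(0,T)$ and $x_k=\theta+\sqrt s\,\sigma_kZ_k$ for $0\le k\le K$, with independent standard normals $Z_k$ and $\sigma_0^2=MD_0$. The extra observation $x_0$ is given to the fusion center exactly. Let $\mathcal R(s)$ be the Bayes risk given $(x_0,\omega,m_1,\dots,m_K)$. We claim that

$$\mathcal R(s)\le s(D+D_0/M).\tag{6.1}$$

Let $\mathcal E$ be the event that $|\theta|\le A\sqrt T$ and all $|Z_k|\le A$. On $\mathcal E$ we have $|\theta|\le V$, and for $k\ge1$ we have $|x_k|\le V$ and $|x_k-\theta|\le U$. Conditionally on $\mathcal E$, the $Z_k$ are independent and symmetric, with variance $v\in[\frac12,1]$.

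Consider the noise vector that has this conditional law with probability $1/(sv)$ and is zero otherwise. It is admissible, with variances exactly $\sigma_k^2$. Therefore $\mathrm E((\bar\theta-\theta)^2\mid\mathcal E)\le sD$. (If densities are required, replace zero by a vanishingly small noise.)

Project $\bar\theta$ onto the interval of radius $A\sqrt s\,\sigma_0$ about $x_0$. On $\mathcal E$ this interval contains $\theta$, so the error does not increase. Off $\mathcal E$ the error is at most $\sqrt s\,\sigma_0(A+|Z_0|)$. Since $\mathrm P(\mathcal E^c)\le6Ke^{-A^2/2}$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by

$$sMD_0(A+2)^2\sqrt{6K}\,e^{-A^2/4}\le sD_0/M .$$

This proves (6.1).

*Step 2: proof of (a).* Given $\theta$ and $\omega$, the messages are independent. Message $k$ has Fisher information $j_k(\theta,s\sigma_k^2)/(s\sigma_k^2)$, and the likelihoods are smooth because they are Gaussian convolutions. The van Trees inequality [3] bounds the reciprocal of the Bayes risk by the Fisher information of the prior plus the mean Fisher information of the data. With the total variation bound, it gives

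$$\frac{sD_0}{\mathcal R(s)}\le\sum_k\rho_ke_k(s\sigma_k^2)+\frac1M+\frac{2s}S .$$

By Lemma 6.1, the average of $e_k(s\sigma_k^2)$ is at most $\min\{1,(b_k+1)/H\}$. Insert (6.1) and average over $s$ to obtain (a).

*Step 3: a correlation inequality.* Put $p_k=1/(s\sigma_k^2)$ and $p=1/T+\sum_{k=0}^Kp_k$. Given all observations, $\theta$ has mean $\bar x=\sum_{k=0}^Kp_kx_k/p$ and variance $1/p$. For $k\ge1$, the law of $x_k$ given the other observations is $N(\mu_k,t_k)$, where

$$\mu_k=\frac{\sum_{i\ne k}p_ix_i}{p-p_k},\qquad t_k=\frac1{p_k}+\frac1{p-p_k}.$$

Let $\mathcal F_k$ be generated by $\omega$, all messages and all observations except $x_k$. Put $\epsilon_k=x_k-\mathrm E(x_k\mid\mathcal F_k)$. Then

$$\mathrm E\epsilon_k^2=t_k\big(1-\mathrm Ej_k(\mu_k,t_k)\big).$$

We show that $\mathrm E\epsilon_i\epsilon_k\le0$ for $i\ne k$. Given $\mathcal F_i$, the density of $x_i$ is proportional to

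$$\mathrm P(m_i\mid x,\omega)\exp\big(-(x-\mu_i)^2/(2t_i)\big).$$

The derivative of its mean with respect to $\mu_i$ is its variance divided by $t_i$, which is nonnegative. Also $\mu_i$ increases with $x_k$. So, given $\mathcal F_k$, the variable $\epsilon_i$ is a nonincreasing function of $x_k$, while $\epsilon_k$ is increasing and has mean zero. Chebyshev's association inequality gives $\mathrm E(\epsilon_i\epsilon_k\mid\mathcal F_k)\le0$.

Let $\hat\theta$ be the Bayes estimator and $\Psi=\sum_{k\ge1}(p_k/p)\epsilon_k$. The variable $\bar x-\hat\theta-p_kx_k/p$ is $\mathcal F_k$-measurable, so $\mathrm E[(\bar x-\hat\theta)\epsilon_k]=(p_k/p)\mathrm E\epsilon_k^2$. Therefore

$$\mathrm E(\bar x-\hat\theta)^2\ge2\mathrm E[(\bar x-\hat\theta)\Psi]-\mathrm E\Psi^2\ge\sum_{k\ge1}\frac{p_k^2}{p^2}\mathrm E\epsilon_k^2 .$$

Since $\mathcal R(s)=1/p+\mathrm E(\bar x-\hat\theta)^2$, we conclude that

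$$\mathcal R(s)\ge\frac1p\Big(1+\sum_{k\ge1}\frac{p_k}{p-p_k}\big(1-\mathrm Ej_k(\mu_k,t_k)\big)\Big).\tag{6.2}$$

*Step 4: proof of (b).* Write $t_k=t_k(s)$. As $K\ge2$, we have $t_k\le2s\sigma_{\max}^2\le T/2$. Also $\mu_k\sim N(0,T-t_k+s\sigma_k^2)$, so $\mathrm Ej_k(\mu_k,t_k)\le e_k(t_k)+s/S$. Finally, $sD_0p=1+1/M+sD_0/T$ and $sD_0p_k=\rho_k$. Thus (6.1) and (6.2) give

$$\frac D{D_0}-1\ge\sum_k\gamma_k\big(1-e_k(t_k(s))\big)-O\Big(\frac1M+\frac sS\Big).\tag{6.3}$$

We have $t_k(s)=s\sigma_k^2+s/(c_k+s/T)$ for a constant $c_k\ge\sigma_{\max}^{-2}$. Hence $d\ln t_k/d\ln s\ge1-s/S$. By a change of variables and Lemma 6.1, the average of $e_k(t_k(s))$ is at most

$$\frac1H\Big(b_k+1-\frac12\log\frac1{1-e_k(t_k(2))}\Big)+O\Big(\frac1M\Big).\tag{6.4}$$

Here $H=M-O(\log\log M)$. Dropping the logarithmic term and averaging (6.3) gives the first bound in (b).

For the second bound, we may assume that $D/D_0-1\le\frac{\log M}M\sum_k\gamma_k$. The $\gamma_k$ are bounded above and away from zero. So (6.3) at $s=2$ gives $1-e_k(t_k(2))=O(\log M/M)$ for every $k$. The quantity (6.4) is then at most

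$$1-\frac{\log M}{2M}+O\Big(\frac{\log\log M}M\Big).$$

Averaging (6.3) again completes the proof. □

### 6.3 The Optimal Loss Factors

**Theorem 6.3.** *Let $M\to\infty$.*

*(a) In a fixed network with $b_k=M_k+1$, or more generally $b_k=M+O(1)$,*

$$\frac{D^*}{D_0}=1+\frac{\log M}{2M}\sum_k\frac{\rho_k}{1-\rho_k}+O\Big(\frac{\log\log M}M\Big).$$

*(b) In a fixed network with $b_k=\beta_kM+O(1)$, for fixed $\beta_k\in(0,1]$ with $\sum_k(1-\beta_k)<1$,*

$$\frac{D^*}{D_0}=1+\sum_k\frac{\rho_k(1-\beta_k)}{1-\rho_k}+O\Big(\frac{\log M}M\Big).$$

*(c) If $\max_k\rho_k\to0$, $\max_kM_k/M\to1$ and $\log\log K=o(M)$, then for arbitrary lengths*

$$\frac{D_0}{D^*}=\sum_k\rho_k\min\Big\{1,\frac{b_k}{M_k}\Big\}+o(1),$$

*and the DES of Section 5.2 attains this efficiency.*

**Proof.** In (a) we have $\ell_k/L=\frac{\log M}{2M}+O(1/M)$. In (b) we have $\ell_k/L=1-\beta_k+O(\log M/M)$. In both cases $\sum_k\ell_k\le L$ for large $M$, so Theorem 4.1 applies and matches Theorem 6.2(b). Part (c) follows from (5.1) and Theorem 6.2(a). □

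The two regimes obey different laws. Two equal sensors sending $\frac34M$ bits each have limiting loss factor $3/2$, while many such sensors have $4/3$. In the regime of (c), the factor 25/8 is reached with $8/25+o(1)$ of the lengths in [10], and no smaller common fraction suffices.

## 7 Conclusion

At the message lengths of Luo and Xiao, the loss factor tends to 1 as the SNR grows. This holds in every fixed network with at least two sensors and bounded variance ratios, and in large anonymous networks without a dominant sensor. For fixed networks the optimal excess loss has order $\log M/M$, and we have found its constant when randomness is shared and the variances are known.

These results are asymptotic. The constants are large, and the locator of Lemma 5.2 is not explicit. For a single sensor, for unboundedly dominant sensors and at low SNR, our only improvement on 25/8 is Remark 2.1. We have not determined the constant in the excess loss with private coins, or the optimal factor of a fixed network when $\sum_k(1-\beta_k)\ge1$.

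## Appendix: Proof of Lemma 5.2

*A random table.* The level-$i$ cells are the dyadic intervals of length $2^{-i}$ in $[0,1)$. A *table* consists of a residue $u$ modulo $B$ and a three-bit label for every cell of levels $1,\dots,M$. Given a table, the sender lists the labels of the cells containing $x$ at the levels $i\equiv u\pmod B$.

Say that $c\in[0,1)$ *passes at depth $j$*, where $0\le j\le M$, if at each listed level $i\le j$ the listed label equals that of the cell of $c$ or of an adjacent cell. This depends on $c$ only through its level-$j$ cell. Passing at depth $j$ implies passing at all smaller depths. If $|x-c|\le2^{-j}$, then $c$ always passes at depth $j$.

Suppose instead that $|x-c|\ge2^{g-j}$ for an integer $g\ge1$. Then $g<j$. At each of the $g$ levels $j-g<i\le j$, the cells of $x$ and $c$ are distinct and not adjacent. For a uniformly random table, each listed level among these produces a match with probability at most $3/8$, independently of the others.

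Write $g/B=q+f$, with $q$ an integer and $0\le f<1$. The number of these levels that are listed is $q+1$ with probability $f$, and $q$ otherwise. So $c$ passes with probability at most $2^{-q}(1-f/2)\le e^{-g/(2B)}$.

*A short list of tables.* Put $\eta=e^{-M/(4B)}/(8B)$, and draw $n=\lceil2M/\eta^2\rceil$ independent tables. A passing event is specified by the level-$M$ cell of $x$ and a cell of $c$, so there are fewer than $2^{2M+1}$ such events. By Hoeffding's inequality, the frequency of a given event exceeds its probability by more than $\eta$ with probability at most $e^{-4M}$. Hence some list has no such excess, and we fix one.

The locator chooses a table uniformly from this list and sends its index and the labels. Its length is at most $\lceil\log n\rceil+3\lceil M/B\rceil=O(M/B+\log M)$. For $1\le g\le M$ we have $e^{-g/(2B)}+\eta\le e^{-g/(4B)}$. Thus

$$|x-c|\ge2^{g-j}\quad\Longrightarrow\quad\mathrm P(c\text{ passes at depth }j)\le e^{-g/(4B)}.\tag{A.1}$$

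*Decoding.* Let $M'=\min_kM_k$. The receiver finds the greatest depth, at most $M'$, at which some point passes for all $12B_*$ sensors. It outputs the leftmost such point $c$.

Let $\Delta=\max_k|x_k-\theta|$, and let $j\le M'$ be largest with $\Delta\le h:=2^{-j}$. Then $h\le\max\{2\Delta,2^{-M'}\}$. The point $\theta$ passes for all sensors at depth $j$, so the output $c$ does too.

For $g\ge1$, the set $\{c:2^{g+1}h\le|c-\theta|<2^{g+2}h\}$ meets at most $2^{g+3}$ level-$j$ cells. Each of its points is at least $2^gh$ from every $x_k$. By (A.1) and independence of the sensors' coins, each such cell passes for all sensors with probability at most $e^{-3g}$. Since $8e^{-3}<2/5$,

$$\mathrm E(c-\theta)^2\le16h^2+\sum_{g\ge1}4^{g+2}h^2\cdot2^{g+3}e^{-3g}\le102h^2 .\qquad\square$$

## References

[1] T. T. Cai and H. Wei, "Distributed Adaptive Gaussian Mean Estimation with Unknown Variance: Interactive Protocol Helps Adaptation," *Annals of Statistics*, Vol. 50, pp. 1992–2020, 2022.

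[2] T. T. Cai and H. Wei, "Distributed Gaussian Mean Estimation under Communication Constraints: Optimal Rates and Communication-Efficient Algorithms," *Journal of Machine Learning Research*, Vol. 25, No. 37, 2024.

[3] R. D. Gill and B. Y. Levit, "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, Vol. 1, pp. 59–79, 1995.

[4] D. Guo, S. Shamai and S. Verdú, "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, Vol. 51, pp. 1261–1282, 2005.

[5] Hu and Zhong, "Interaction Is Not Necessary for Order-Optimal 1-Bit Mean Estimation," preprint, 2026, as described in [8].

[6] A. Kipnis and J. C. Duchi, "Mean Estimation from One-Bit Measurements," *IEEE Transactions on Information Theory*, Vol. 68, 2022.

[7] I. Lau and J. Scarlett, "Order-Optimal Sequential 1-Bit Mean Estimation in General Tail Regimes," arXiv:2604.07796, 2026.

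[8] I. Lau and J. Scarlett, "Non-Adaptive 1-Bit Mean Estimation: Minimax Rates and the Sample–Interval Tradeoff," arXiv:2609.08564, 2026.

[9] P. Mayekar, S. Jha, A. T. Suresh and H. Tyagi, "Wyner–Ziv Estimators for Distributed Mean Estimation with Side Information and Optimization," arXiv:2011.12160.

[10] Z.-Q. Luo and J.-J. Xiao, "Decentralized Estimation in an Inhomogeneous Sensing Environment," revised manuscript, December 2004; journal version in *IEEE Transactions on Information Theory*, Vol. 51, 2005.

[11] Y. Miao, "Universal Refinement without Interaction: Order-Optimal 1-Bit Mean Estimation," arXiv:2607.24358, 2026.

[12] I. Newman, "Private vs. Common Random Bits in Communication Complexity," *Information Processing Letters*, Vol. 39, pp. 67–71, 1991.

[13] L. J. Schulman, "Coding for Interactive Communication," *IEEE Transactions on Information Theory*, Vol. 42, pp. 1745–1756, 1996.

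[14] J.-J. Xiao, S. Cui, Z.-Q. Luo and A. J. Goldsmith, "Power Scheduling of Universal Decentralized Estimation in Sensor Networks," *IEEE Transactions on Signal Processing*, Vol. 54, pp. 413–422, 2006.
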